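# A SHARP ERROR TOLERANCE FOR THE NONFEASIBLE QUADRATIC APPROXIMATION RECURRENT NEURAL NETWORK ON SMOOTH STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recurrent neural network of Barbarosou and Maratos solves strongly convex problems with linear equality constraints, at an exponential rate that is independent of conditioning. This paper asks how accurately the network must be built. For objectives whose Hessian eigenvalues lie in $[\mu,L]$, with $\kappa=L/\mu$, global convergence is proven under all velocity errors of relative size $\varepsilon<2\sqrt\kappa/(\kappa+1)$. The bound is sharp whenever there are at least two constraints and two degrees of freedom. Above it, a suitable objective and a constant error in the gain matrix produce a stable limit cycle. For large $\kappa$ and suitable constraints, unequal integrator gains alone do so at asymptotically the same level. Errors tangent to the constraints are tolerated below $4\sqrt\kappa(\kappa+1)/(\kappa^2+6\kappa+1)$, which is sharp with at least four degrees of freedom. Upper and lower bounds for the worst-case speed of convergence are also given.

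## 1. INTRODUCTION

Analogue circuits are attractive for optimization in real time, but their components have limited accuracy. We study the effect of this limitation on the problem

$$\min\{f(x):A^Tx-b=0\},\tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $A$ is an $n\times m$ matrix with $m<n$.

**Assumption:** (a) $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $0<\mu<L$. (b) $A$ has rank $m$.

We write $\kappa=L/\mu$ and denote the minimizer by $x^*$. All norms are Euclidean.

Neural circuits for optimization go back to Tank and Hopfield [2] and Kennedy and Chua [3]. Barbarosou and Maratos [1] proposed the network $\dot x=\rho\,d(x)$, where $\rho>0$ and $d(x)$ is the recursive quadratic programming step for (P). They proved global convergence, using the fact that the feasibility and optimality residuals both decay exactly as $e^{-\rho t}$. This fact is lost as soon as the integrators of the circuit differ from one another. We therefore ask for which $\varepsilon$ the perturbed network

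$$\dot x=\rho\,[d(x)+w(t)],\qquad \|w(t)\|\le\varepsilon\|d(x(t))\|,\tag{1}$$

is still globally convergent. Solutions of (1) are absolutely continuous curves that satisfy it almost everywhere. A special case is

$$\dot x=\rho\,\Lambda d(x),\qquad \|\Lambda-I\|\le\varepsilon,\tag{2}$$

with a constant matrix $\Lambda$. Its diagonal entries model unequal gains, and its other entries model crosstalk.

For quadratic $f$ we have $d(x)=-(x-x^*)$, so every $\varepsilon<1$ is harmless. For general $f$ the same is true near $x^*$. The global question has a different answer, given by the constants

$$\varepsilon_1=\frac{2\sqrt\kappa}{\kappa+1},\qquad \varepsilon_2=\frac{2\varepsilon_1}{1+\varepsilon_1^2}=\frac{4\sqrt\kappa\,(\kappa+1)}{\kappa^2+6\kappa+1}.$$

In the worst case over objectives satisfying the Assumption, we prove the following.

- The tolerance of both (1) and (2) is exactly $\varepsilon_1$, for every $A$ with $2\le m\le n-2$.
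- The tolerance to errors with $A^Tw=0$ is exactly $\varepsilon_2$, for every $A$ with $m\le n-4$. This includes the unconstrained Newton flow.
- For $\varepsilon\le\varepsilon_1/2$ and $m\le n-2$, the uniform decay rate is of order $\rho/(1+\kappa^2\varepsilon^2)$.

The closest earlier work concerns inexact Newton iterations. Errors are measured through the residual in [4] and in the Hessian norm in [5], while [6] studies the local effect of relative errors in the step. Without constraints, the classical Kantorovich inequality shows that $f$ decreases along (1) when $\varepsilon<\varepsilon_1$. That argument does not apply to nonfeasible trajectories, along which $f$ may have to increase. Nor does it give the true unconstrained tolerance, since $\varepsilon_2>\varepsilon_1$. Bolte and Pauwels [7] constructed a nonconvergent exact Newton flow, for an objective that is not strongly convex.

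Our Lyapunov functions are built from known ones. The first is Fletcher's penalty function [8], used as a merit function for recursive quadratic programming in [9]. The second is the forward-backward envelope of [10], where a variable metric interpretation and related eigenvalue bounds also appear. Rotationally symmetric cycles were used in [11] to obtain counterexamples for the heavy-ball method.

Section 2 derives a gradient form of the network. Global convergence is proven in Section 3, and the sharpness of the bounds in Section 4. Section 5 contains examples and Section 6 the conclusions.

## 2. DERIVATION OF A GRADIENT FORM OF THE NETWORK

As in [1], let the columns of $Q_1$ and $Q_2$ be orthonormal bases of the range of $A$ and of $\ker A^T$. We use the orthonormal coordinates

$$u=Q_1^T(x-x^*),\qquad y=Q_2^T(x-x^*),$$

in which $x^*=0$ and the constraint is $u=0$. Subscripts $u,y$ denote the corresponding blocks. Put $H=\nabla^2f(x)$, $q=\nabla_yf(x)$ and $\sigma=L+\mu$. The vector $d=d(x)$ of [1] is the unique solution of

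$$d_u=-u,\qquad (Hd)_y=-q.\tag{3}$$

If a symmetric matrix $S$ has its spectrum in $[\alpha,\beta]$ with $\alpha>0$, then $(S-\alpha I)(\beta I-S)\succeq0$. This gives the Kantorovich inequality

$$(\alpha+\beta)\,\xi^TS\xi\ \ge\ \|S\xi\|^2+\alpha\beta\|\xi\|^2\ \ge\ 2\sqrt{\alpha\beta}\,\|\xi\|\,\|S\xi\|.\tag{4}$$

Define Fletcher's function with parameter $\sigma$, and a weighted residual, by

$$W=f(x)-f(x^*)-u^T\nabla_uf(x)+\frac\sigma2\|u\|^2,\qquad V=\mu L\|u\|^2+\|q\|^2.$$

The next proposition shows that the network is a gradient flow of $W$, in a metric with the same spectral bounds as the Hessian.

**Proposition:** Under the Assumption, the block diagonal matrix $G=\operatorname{diag}(\sigma I-H_{uu},\,H_{yy})$ has its spectrum in $[\mu,L]$, and

$$\nabla W=-Gd,\tag{5}$$

$$\mu^2\|x-x^*\|^2\le2\mu W\le V\le\sigma L\|x-x^*\|^2.\tag{6}$$

**Proof:** The spectra of $H_{uu}$ and $H_{yy}$ lie in $[\mu,L]$, and $\lambda\mapsto\sigma-\lambda$ preserves this interval. Differentiation and (3) give

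$$\nabla_uW=(\sigma I-H_{uu})u,\qquad \nabla_yW=q-H_{yu}u=-H_{yy}d_y,$$

which is (5).

The upper Hessian bound gives $f(0,y)\le f(x)-u^T\nabla_uf+\frac L2\|u\|^2$. Hence

$$W\ge f(0,y)-f(x^*)+\frac\mu2\|u\|^2\ge\frac\mu2\big(\|y\|^2+\|u\|^2\big).$$

The lower Hessian bound gives $f(x^*)\ge f(x)-u^T\nabla_uf-q^Ty+\frac\mu2(\|u\|^2+\|y\|^2)$. Hence

$$W\le\frac L2\|u\|^2+q^Ty-\frac\mu2\|y\|^2\le\frac V{2\mu}.$$

Finally $q(x^*)=0$, so $\|q\|\le L\|x-x^*\|$. This yields the last inequality of (6). ∎

## 3. GLOBAL CONVERGENCE

**Theorem 1:** Suppose that the Assumption holds.

(a) Let $0\le\varepsilon<\varepsilon_1$, and set

$$\eta=1-\frac{\varepsilon}{\varepsilon_1},\qquad r=\frac1{2+\kappa(\kappa+1)\varepsilon^2/\eta}.$$

Then every solution of (1) satisfies

$$\|x(t)-x^*\|\le\sqrt{\frac{\kappa(\kappa+1)}{2r}}\;e^{-r\rho t}\,\|x(0)-x^*\|.\tag{7}$$

(b) Let $0\le\varepsilon<\varepsilon_2$. Then every solution of (1) with $A^Tw=0$ converges exponentially to $x^*$, whether or not its initial point is feasible.

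**Proof:** Rescale time so that $\rho=1$.

(a) By (4) we have $d^TGd\ge\varepsilon_1\|d\|\|Gd\|$. So (5) gives

$$\dot W=-(d+w)^TGd\le-\eta\,d^TGd\le-\eta\mu\|d\|^2.$$

By (3) we have $\dot u=-u+w_u$ and $\dot q=-q+(Hw)_y$. Young's inequality then gives

$$\dot V\le-V+\mu L\|w_u\|^2+\|Hw\|^2\le-V+\sigma L\varepsilon^2\|d\|^2.$$

Thus $U=V+(\sigma\kappa\varepsilon^2/\eta)W$ satisfies $\dot U\le-V$. By (6) we have $V\le U\le V/(2r)$. Therefore $\dot U\le-2rU$, and $V(t)\le e^{-2rt}V(0)/(2r)$. Applying (6) again proves (7).

(b) Let $W_0=W-\|q\|^2/(2\sigma)$. Up to an additive constant, this is the forward-backward envelope. With the feasible point $z=(0,\,y-q/\sigma)$,

$$\begin{aligned}W_0&=f(x)-f(x^*)+\nabla f(x)^T(z-x)+\frac\sigma2\|z-x\|^2\\&\ge f(z)-f(x^*)+\frac\mu2\|z-x\|^2\ \ge\ \frac\mu4\|x-x^*\|^2.\end{aligned}\tag{8}$$

From (3) and (5),

$$\dot W_0=-\dot x^TGd+\frac1\sigma(H\dot x)_y^T(Hd)_y.$$

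The part of this expression that involves neither $\dot u$ nor $d_u$ is $-\dot y^TSd_y$, where $S=H_{yy}-H_{yy}^2/\sigma$. The spectrum of $S$ lies in $[\mu L/\sigma,\sigma/4]$, and the ratio of these endpoints is $\varepsilon_1^2$. So (4) gives

$$d_y^TSd_y\ge\varepsilon_2\|d_y\|\,\|Sd_y\|.$$

Since $w_u=0$, we have $\dot u=d_u=-u$. Also $\|w\|\le\varepsilon(\|d_y\|+\|u\|)$. Consequently

$$\dot W_0\le-\Big(1-\frac\varepsilon{\varepsilon_2}\Big)\frac{\mu L}\sigma\|d_y\|^2+C_1\|u\|\big(\|u\|+\|d_y\|\big),$$

where $C_1$ depends only on $\mu$ and $L$.

The derivative of $\|u\|^2$ is $-2\|u\|^2$. Hence, for large $\nu$, the function $U_0=W_0+\nu\|u\|^2$ satisfies $\dot U_0\le-C_2\|d\|^2$ with $C_2>0$. By (3) we have $V\le\sigma L\|d\|^2$, so (6) gives $U_0\le C_3\|d\|^2$. Thus $U_0$ decays exponentially, and (8) completes the proof. ∎

## 4. SHARPNESS OF THE BOUNDS

Our examples are quadratic functions whose Hessian is changed along one curve, while their gradient on the curve is kept.

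**Lemma 1:** Let $\gamma(t)$ be a smooth, regular, embedded compact curve that avoids $0$. Let $H_0$ and the smooth family $H(t)$ be symmetric matrices with spectra in $[\mu,L]$, such that

$$H(t)\gamma'(t)=H_0\gamma'(t).$$

Suppose either that $\gamma$ is closed and $H$ has the same period, or that $H(t)=H_0$ near the ends of $\gamma$. Then for every $\delta>0$ there is a $C^\infty$ function $f$, with Hessian spectra in $[\mu-\delta,L+\delta]$, such that

$$\nabla f(0)=0,\qquad\nabla f(\gamma(t))=H_0\gamma(t),\qquad\nabla^2f(\gamma(t))=H(t).$$

**Proof:** In a tubular neighbourhood write $x=\gamma(t)+z$ with $z\perp\gamma'(t)$. Put $D(t)=H(t)-H_0$ and $\varphi(x)=\frac12z^TD(t)z$. On the curve, $\partial z/\partial x$ is the orthogonal projector onto $\gamma'(t)^\perp$. Since $D\gamma'=0$,

$$\varphi=O(\|z\|^2),\qquad\nabla\varphi=O(\|z\|),\qquad\nabla^2\varphi=D(t)+O(\|z\|).$$

We use a standard logarithmic cutoff. Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\tau>0$ put $\chi=\chi_0(\ln\|z\|/\ln\tau)$. Then $\chi=1$ for $\|z\|\le\tau^2$ and $\chi=0$ for $\|z\|\ge\tau$. Moreover

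$$\|z\|\,\|\nabla\chi\|+\|z\|^2\|\nabla^2\chi\|=O(1/|\ln\tau|).$$

The function $f=\frac12x^TH_0x+\chi\varphi$ has the required derivatives at $0$ and on the curve. Uniformly in $x$,

$$\nabla^2f=(1-\chi)H_0+\chi H(t)+O(1/|\ln\tau|).$$

It remains to take $\tau$ small. ∎

Below, $\xi^*$ is the conjugate transpose of a vector $\xi$. We identify $\mathbb C^2$ with $\mathbb R^4$, with inner product $\langle\xi,\xi'\rangle=\operatorname{Re}\xi^*\xi'$.

**Lemma 2:** Let $p\neq0$ and $g$ be real or complex vectors with $p^*g$ real. If $\|g-\tau p\|\le\delta\|p\|$ for a real $\tau$, then there is a self-adjoint $S$, over the same field, with $Sp=g$ and $\|S-\tau I\|\le\delta$. In particular, $S$ can be given a spectrum in $[\mu,L]$ if $\langle g-\mu p,Lp-g\rangle\ge0$.

**Proof:** Let $h=g-\tau p$. If $h=0$, take $S=\tau I$. Otherwise, since $p^*h$ is real, there is a map $Z$, either the identity or a Householder reflection, that takes $p/\|p\|$ to $h/\|h\|$. Take $S=\tau I+(\|h\|/\|p\|)Z$. The last assertion is the case $\tau=\sigma/2$, $\delta=(L-\mu)/2$. ∎

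Three conventions apply to the rest of this section.

1. In the proofs we set $\rho=1$.
2. The excess $\delta$ in Lemma 1 is ignored. The inequalities between $\varepsilon$ and $\kappa$ that we need are strict, so each construction can be run with a slightly smaller interval inside $(\mu,L)$.
3. Each example is built in the smallest dimension stated. Any further coordinate $x_j$, constrained or free, receives the cost $\mu x_j^2/2$ and gain one, so that $\dot x_j=-x_j$. A Euclidean motion then carries the feasible set to any given affine subspace of the same dimension.

**Rotating solutions.** Let the feasible set be a complex subspace $K$ of $\mathbb C^2$. Let $H_0$ be Hermitian and let $H$ be real-linear and symmetric, both with spectra in $[\mu,L]$. Suppose that $a\ne0$ and that $v=ia$ satisfies $Hv=H_0v$.

Apply Lemma 1 with $\gamma(t)=e^{it}a$ and $H(t)=e^{it}He^{-it}$. The function constructed there is invariant under $x\mapsto e^{it}x$, so $d(e^{it}x)=e^{it}d(x)$. By (3), the vector $d_0=d(a)$ is characterized by

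$$a+d_0\in K,\qquad Hd_0+H_0a\perp K.\tag{9}$$

Suppose that $d_0$ makes an acute angle $\theta$ with $v$, and let $\omega v$ be its orthogonal projection onto $\mathbb Rv$. For any complex-linear $\Lambda$ with $\Lambda d_0=\omega v$, the curve $e^{i\omega t}a$ is a periodic solution of $\dot x=\Lambda d(x)$. One such matrix is

$$\Lambda=I+\frac{(\omega v-d_0)\,d_0^*}{\|d_0\|^2},\qquad\|\Lambda-I\|=\sin\theta.\tag{10}$$

**Theorem 2:** Let $2\le m\le n-2$.

(a) Let $\varepsilon>\varepsilon_1$. For every $A$ of rank $m$ and every $b$, there are a $C^\infty$ objective satisfying the Assumption and a constant $\Lambda$ for which (2) has a nonconstant, orbitally asymptotically stable periodic solution.

(b) Let $\kappa>28$ and $\varepsilon>\varepsilon_1\kappa/(\kappa-8)$. For a suitable $A$, the same conclusion holds with a diagonal $\Lambda$.

**Proof:** *Step 1: a family of examples.* Put

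$$c=\sqrt{\mu/\sigma},\qquad s=\sqrt{L/\sigma},\qquad k=s^2-c^2=\frac{\kappa-1}{\kappa+1}.$$

Then $2sc=\varepsilon_1$ and $k^2+\varepsilon_1^2=1$. On $\mathbb C^2$ impose the constraint $u(\xi):=c\xi_1+s\xi_2=0$, so that $K=\mathbb C(s,-c)$. Take

$$H_0=\operatorname{diag}(\mu,L),\qquad a=(s,ic),\qquad v=(is,-c).$$

Let $\zeta=\alpha+i\beta$, where $\alpha,\beta>0$ satisfy

$$\alpha^2+\beta^2\le k(\alpha+\beta).\tag{11}$$

We claim that $H$ can be chosen so that

$$d_0=-a+\zeta\,(s,-c).\tag{12}$$

On the real plane $i\mathbb R\times\mathbb R$, which contains $v$, let $H=H_0$. The component of (12) in this plane is $(is\beta,-c\alpha)$. In the orthogonal plane $\mathbb R\times i\mathbb R$, consider the remaining component $p$ of (12) and a vector $g$:

$$p=\big(s(\alpha-1),\,-ic(1+\beta)\big),\qquad g=\big(-\mu s(1+\alpha),\,iLc(\beta-1)\big).$$

We have

$$g-\mu p=\big(-2\mu s\alpha,\ ic\sigma(\beta-k)\big),\qquad Lp-g=\big(s\sigma(\alpha-k),\ -2iLc\beta\big).$$

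Their inner product is $2\mu L[\alpha(k-\alpha)+\beta(k-\beta)]$, which is nonnegative by (11). By Lemma 2 we can define $H$ on the second plane, with spectrum in $[\mu,L]$, so that $Hp=g$. The vector (12) then satisfies

$$Hd_0+H_0a=-\bar\zeta\,(\mu s,Lc)=-\bar\zeta\,\sigma sc\,(c,s).$$

So (9) holds, and the claim follows.

*Step 2: the periodic solution for (a).* Take $\alpha=\beta=k$. Then (12) becomes

$$d_0=kv-\varepsilon_1(c,is).$$

The vectors $v$ and $(c,is)$ are orthonormal for $\langle\cdot,\cdot\rangle$. Hence $\omega=k$ and $\sin\theta=\varepsilon_1$, and we take $\Lambda$ from (10).

*Step 3: the periodic solution for (b).* Take $\beta=1-8/\kappa$ and $\alpha=1+(1+\beta)/\kappa$. Since $k\ge1-2/\kappa$ and $\kappa>28$,

$$\alpha(\alpha-k)\le\Big(1+\frac2\kappa\Big)\frac4\kappa\le\Big(1-\frac8\kappa\Big)\frac6\kappa\le\beta(k-\beta).$$

So (11) holds, and it implies $|\zeta|\le\sqrt2$. From (12),

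$$a^*d_0=(-1+\alpha s^2-\beta c^2)+i(\alpha c^2+\beta s^2).$$

The real part vanishes by the choice of $\alpha$. Therefore $v^*d_0=\omega=\alpha c^2+\beta s^2$ is real, and $\|d_0\|\ge\omega\ge\beta$.

It follows that $d_0-\omega v$ is the component of $d_0$ orthogonal to $\mathbb Ca$. As $\|a\|=1$, its norm is

$$|\det(a,d_0)|=\sqrt2\,sc\,|\zeta|\le\varepsilon_1.$$

Thus $\sin\theta\le\varepsilon_1/\beta$. Lemma 2 with $\tau=1$ gives a Hermitian $\Lambda$ with $\Lambda d_0=\omega v$ and $\|\Lambda-I\|\le\sin\theta$. As a real matrix $\Lambda$ is symmetric, so an orthogonal change of variables makes it diagonal.

*Step 4: freedom in the linearization.* We now make both orbits stable by changing only the third derivatives of $f$ on the circle.

Let $N$ be the three-dimensional real space $v^\perp$, and let $\Pi$ be the orthogonal projector onto it. Points near the circle have the form $e^{it}(a+z)$ with $z\in N$. For a symmetric trilinear form $\Theta$ on $N$, add to $f$ the term

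$$\tfrac16\,\Theta[z,z,z]\;\chi_1(\|z\|/\tau),$$

where $\chi_1$ is a smooth, compactly supported cutoff equal to $1$ near $0$. This term is rotation invariant, and its gradient and Hessian vanish on the circle. Its Hessian is $O(\tau)$ everywhere, so every $\Theta$ is admissible for small $\tau$.

Put $u_0=u(a)\ne0$. Since $u(d_0)=-u_0$ and $u(v)=iu_0$, neither $d_0$ nor $v$ lies in $K$, and $\Pi d_0\ne0$. Every quadratic form on $N$ is the derivative of a cubic form in the direction $\Pi d_0$. Hence $S=\Theta[\Pi d_0,\cdot,\cdot]$ can be any symmetric operator on $N$.

In the rotating frame $x=e^{i\omega t}X$, the network is $\dot X=\Lambda d(X)-i\omega X$. Differentiating (3) shows that its linearization at $a$ is

$$\mathcal J\xi=\Lambda\big(-\xi-M\,\nabla^3f(a)[d_0,\xi]\big)-i\omega\xi,\qquad M=Q_2(Q_2^THQ_2)^{-1}Q_2^T.\tag{13}$$

The circle consists of equilibria in this frame, so $\mathcal Jv=0$. The monodromy matrix is $\exp(2\pi\mathcal J/\omega)$. A periodic solution is orbitally asymptotically stable if all its multipliers but one lie in the open unit disc [12, Ch. 13]. It therefore suffices to make $\Pi\mathcal J|_N$ Hurwitz.

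Let $J$ be this operator before the cubic term is added. Afterwards it equals $J-BE^TS$, where the maps $E,B:\mathbb R^2\to N$ are

$$E=\Pi Q_2,\qquad B=\Pi\Lambda Q_2(Q_2^THQ_2)^{-1}.$$

Both are injective, because $v\notin K$ and $\Lambda^{-1}v=d_0/\omega\notin K$.

*Step 5: the choice of $S$.* First, $\Lambda K\ne K$. Otherwise $u\circ\Lambda=\lambda u$ for some $\lambda$ with $|\lambda-1|\le\|\Lambda-I\|<1$, whereas $\Lambda d_0=\omega v$ forces $\lambda=-i\omega$.

Hence $K+\Lambda K=\mathbb C^2$, and the ranges of $E$ and $B$ are distinct planes. Moreover, $u(\xi)$ and $\phi(\xi)=u(\Lambda^{-1}\xi)/u_0$ are independent complex coordinates.

The functional $\ell=\operatorname{Im}\phi$ vanishes on $v$ and on $\Lambda K$, so its kernel in $N$ is the range of $B$. By (13),

$$\ell(\mathcal J\xi)=-\operatorname{Im}\big(u(\xi)/u_0\big)-\omega\operatorname{Re}\phi(\xi).$$

The vector $\xi$ with $\phi(\xi)=i$ and $u(\xi)=iu_0$ has $\ell(\Pi\xi)=1$ and $\ell(J\Pi\xi)=-1$. So there is a nonempty open set of vectors $h\in N$, outside the range of $E$, with $\ell(h)>0>\ell(Jh)$.

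For such an $h$, define $F_h:N\to\mathbb R^2$ by $F_hE=I$ and $F_hh=0$. The $2\times2$ matrix $R_h=F_hB$ is invertible, since $h$ is outside the range of $B$. If $h$ and $h'$ are not parallel, then $F_h-F_{h'}$ has the range of $E$ as its kernel, so $R_h-R_{h'}$ has rank one. A skew-symmetric matrix cannot have rank one. We can therefore fix $h$ so that $R=R_h$ is not skew-symmetric.

The functional $S_1\mapsto\operatorname{tr}(S_1R)$ is then nonzero on symmetric matrices. The set of symmetric $S_1$ with $\det(S_1R)>0$ is open, nonempty and invariant under a change of sign. So it contains an $S_1$ with $\operatorname{tr}(S_1R)>0$, and for this choice $-S_1R$ is Hurwitz.

Take $S=\nu F_h^TS_1F_h$. In the basis formed by the columns of $B$ and $h$,

$$J-BE^TS=\begin{bmatrix}J_{11}-\nu S_1R&J_{12}\\J_{21}&J_{22}\end{bmatrix},\qquad J_{22}=\frac{\ell(Jh)}{\ell(h)}<0.$$

Let $P\succ0$ be a strict Lyapunov matrix for $-S_1R$. For large $\nu$, $\operatorname{diag}(P,1)$ is a strict Lyapunov matrix for the displayed operator, which is therefore Hurwitz. ∎

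The next theorem shows that the constant in Theorem 1(b) is also sharp.

**Theorem 3:** Let $0\le m\le n-4$ and $\varepsilon>\varepsilon_2$. For every $A$ of rank $m$ and every $b$, there are a $C^\infty$ objective satisfying the Assumption and a constant $\Lambda$ with $A^T\Lambda=A^T$ for which (2) has a nonconstant periodic solution.

**Proof:** We use four free coordinates, so $K=\mathbb C^2$. With $c,s$ as above, let $H$ act as $\operatorname{diag}(\mu,L)$ on real parts and as $(\sigma/2)I$ on imaginary parts. Put

$$d_0=(1/c,1/s)+2i(c,s),\qquad v=\bar d_0,\qquad a=-iv.$$

Then $Hd_0=\sigma(1+i)(c,s)$ and $Hv=\sigma(1-i)(c,s)$.

The number $v^*Hv=4\sigma$ is real, and $\langle Hv-\mu v,Lv-Hv\rangle\ge0$ by (4). Lemma 2 gives a Hermitian $H_0$, with spectrum in $[\mu,L]$, such that $H_0v=Hv$. Hence $H_0a=-iHv=-Hd_0$, so (9) holds.

The real and imaginary parts of $d_0$ have norms $2/\varepsilon_1$ and $2$. Thus $\tan(\theta/2)=\varepsilon_1<1$ and $\sin\theta=\varepsilon_2$. The matrix (10) changes only free coordinates, so $A^T\Lambda=A^T$. ∎

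Finally, we bound the speed of convergence.

**Theorem 4:** Let $m\le n-2$, $0<\varepsilon<1$ and $T>0$. For every $A$ of rank $m$ and every $b$, there are a $C^\infty$ objective satisfying the Assumption, a constant $\Lambda$, and a solution of (2) such that

$$\|x(t)-x^*\|\ge\exp\Big(-\frac{\rho t}{1+\kappa^2\varepsilon^2}\Big)\|x(0)-x^*\|>0,\qquad0\le t\le T.$$

**Proof:** Identify two free coordinates with $\mathbb C$. Define acute angles by $\sin\theta=\varepsilon$ and $\tan\psi=\kappa\tan\theta$. Apply Lemma 1 with $H_0=\mu I$ to the spiral

$$\gamma(t)=\exp(-t\,e^{i\psi}\cos\psi),\qquad-1\le t\le T+1.$$

Here $H(t)$ has the eigenvalue $\mu$ along $\gamma'$. Its other eigenvalue equals $L$ on $[0,T]$ and falls smoothly to $\mu$ near the ends.

Since $-\gamma=(1-i\tan\psi)\gamma'$, on $[0,T]$ we have

$$d(\gamma)=-\mu H^{-1}\gamma=(1-i\tan\theta)\gamma'.$$

So $\gamma$ solves (2) with $\Lambda=(1-i\tan\theta)^{-1}$, and $|\Lambda-1|=\varepsilon$. Finally $|\gamma(t)|=e^{-t\cos^2\psi}$, and $\cos^2\psi<1/(1+\kappa^2\varepsilon^2)$. ∎

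Consequently, an estimate of the form (7), with any prefactor independent of $f$, requires $r\le1/(1+\kappa^2\varepsilon^2)$. For $\varepsilon\le\varepsilon_1/2$, the exponent in Theorem 1 is at least one quarter of this value.

## 5. NUMERICAL EXAMPLES

The values in this section are evaluated from the formulas above. No simulation is involved.

**Example 1:** Let $n=4$, $m=2$, $\mu=1$ and $L=100$. In the coordinates $(u,y)\in\mathbb C^2$, the data of Theorem 2(a) are, after rescaling $a$,

$$H_0=\frac1{101}\begin{bmatrix}10001&-990\\-990&200\end{bmatrix},\qquad a=(1+i,\ 10-0.1i).$$

The gradient at $a$ is $(1+100i,\ 10-10i)$. The Hessian at $a$ multiplies real parts by $100$ and leaves imaginary parts unchanged. From (3),

$$d(a)=(-1-i,\ -0.1+10i),\qquad ia=(-1+i,\ 0.1+10i).$$

The angle between these vectors has cosine $99/101$ and sine $20/101=\varepsilon_1$. With the gain matrix (10), the state circles forever and the constraint violation stays at $|u|=\sqrt2$. The Hessian bounds of the objective can be taken arbitrarily close to $1$ and $100$.

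**Example 2:** The table lists the three bounds for two condition numbers.

| $\kappa$ | General errors: $\varepsilon_1$ | Unequal gains can cause failure above $\varepsilon_1\kappa/(\kappa-8)$ | Tangential errors: $\varepsilon_2$ |
|---|---|---|---|
| $10^2$ | 0.1980 | 0.2152 | 0.3811 |
| $10^4$ | 0.019998 | 0.020014 | 0.039980 |

For $\kappa=10^4$ and $\varepsilon=10^{-3}$, convergence is assured by a wide margin. Nevertheless, when $m\le n-2$, Theorems 1 and 4 place the worst-case uniform decay rate between $\rho/108$ and $\rho/101$.

## 6. CONCLUSIONS

Under the Assumption, the network of [1] is a variable metric gradient flow of Fletcher's penalty function. For $2\le m\le n-2$, its tolerance to relative velocity errors is exactly $2\sqrt\kappa/(\kappa+1)$. Beyond this value, a constant gain error can trap an open set of initial points in an oscillation. Keeping the constraint dynamics exact doubles the tolerance asymptotically as $\kappa\to\infty$. The worst-case speed begins to deteriorate much earlier, at errors of order $1/\kappa$.

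Under strong convexity alone, as assumed in [1], Theorem 2(b) shows that no positive tolerance to unequal gains is valid for all problems. The exact tolerance to general errors for $m=1$ or $m=n-1$, and the behaviour at the threshold values themselves, are not determined here.
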